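# Generalized derivatives of optimal-value functions with nonsmooth partially convex programs embedded

Claude

*Autonomous unpublished manuscript*

## Abstract

This article computes lexicographic directional derivatives (LD-derivatives) of the optimal value of a parameterized program whose objective and constraints are nonsmooth, and are convex in the decision variables only. Song and Barton obtained such derivatives for continuously differentiable data, under the strong Slater conditions and uniqueness of the optimal solution. Under the same two conditions, we extend their theorem to piecewise differentiable data whose pieces have Lipschitz gradients. We also extend it to finite maxima of continuously differentiable functions whose parameter gradients satisfy a Dini condition. The individual pieces need not be convex, and no second-order optimality condition is required. The LD-derivative is obtained from finitely many linear programs built from LD-derivatives of the data. Both regularity thresholds are exact: for every weaker modulus of continuity, the optimal value can fail to be directionally differentiable. If the solution set is only nonempty and compact, we prove that directional differentiability persists but lexicographic smoothness can fail.

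**Keywords** Parametric optimization · Lexicographic derivatives · Piecewise differentiable functions

**Mathematics Subject Classification** 49J52 · 90C25 · 90C31

## 1 Introduction

We study the optimal-value function

$$
\phi(y):=\inf_{x\in X}\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0, \tag{1}
$$

where $f$ and $g$ are convex in $x$ and $h$ is affine in $x$. The data $f,g,h$ may be nonsmooth in both arguments, and no convexity in the parameter $y$ is assumed.

Nonsmooth Newton and bundle methods applied to a model containing $\phi$ need generalized derivatives of $\phi$. Nesterov's lexicographic derivatives [16] and the LD-derivatives of Khan and Barton [13] suit this purpose. They obey an exact chain rule, and for scalar functions they yield elements of Clarke's generalized gradient [5]. For functions built from smooth operations together with abs, min and max, they can be evaluated by automatic differentiation (AD) [13]. Our aim is to carry this calculus through the minimization in (1).

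The closest earlier result is due to Song and Barton [20, Theorem 2]. They assume $C^1$ data, the strong Slater conditions, and a unique optimal solution at the reference parameter. They prove that $\phi$ is lexicographically smooth there, and compute its LD-derivatives by a sequence of linear programs (LPs). Their work builds on directional derivative formulas for convex programs (see [11] and [3, Sect. 4.3]) and on a method for parameterized LPs [10]. The methods of [22, 23] allow nonconvex programs, but need $C^2$ data and second-order sufficient conditions.

Nonsmooth data have been treated under *joint* convexity in $(x,y)$. Directional derivative formulas in that case appear in [11, 15], and Song and Khan [21] compute LD-derivatives for the jointly convex programs that define relaxations of implicit functions. Without joint convexity, the available information is weaker. Mao and Ye [14] give upper estimates of directional subdifferentials for Lipschitz data. Bolte, Pauwels and Traoré [2] show that, for definable programs with possibly nonsmooth objectives, the adjoint formula yields a conservative field. Its elements need not be Clarke subgradients [2, Example 2.7]. Directional derivatives for set-constrained programs are studied in [1]. To our knowledge, no established result computes LD-derivatives of (1) for general piecewise smooth data that are convex in $x$ alone.

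There are two difficulties. First, when $y$ moves by $t$, the optimal solution may move much farther than $t$, so a first-order expansion of the data is too coarse. Second, the pieces of a function that is convex in $x$ need not be convex in $x$. Hence [20] cannot in general be applied after splitting a maximum into separate constraints.

Assuming the strong Slater conditions and a unique optimal solution at the reference parameter, we prove the following.

- *Nonsmooth data.* The function $\phi$ is lexicographically smooth at that parameter if the data satisfy a one-sided support condition (Theorem 2). This condition holds for $C^1$ data, for piecewise $C^{1,1}$ data, and for finite maxima of $C^1$ functions with Dini-continuous parameter gradients (Proposition 1). The second class includes all compositions of $C^2$ operations with abs, min and max.
- *Computation.* The LD-derivatives are obtained from finitely many LPs, using only LD-derivatives of the data (Algorithm 1). For rational first-order data, a variant based on the ellipsoid method runs in oracle-polynomial time, whatever the number of pieces (Corollary 1).
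- *Sharpness.* The support condition on an objective is necessary for the directional derivative formula to survive smooth convex perturbations (Proposition 3). Neither the Lipschitz nor the Dini requirement can be replaced by a weaker modulus (Theorem 4).

Uniqueness can be relaxed to compactness of the solution set for directional derivatives (Theorem 1) and in the jointly convex case (Theorem 3). It cannot be relaxed in this way in Theorem 2 (Theorem 4).

Section 2 collects background material. Section 3.1 introduces the support condition, Sects. 3.2 and 3.3 treat partial and joint convexity, and Sect. 3.4 proves sharpness.

## 2 Preliminaries

### 2.1 Notation

Throughout, $X\subset\mathbb R^{n_x}$ is open and convex, $Y\subset\mathbb R^{n_y}$ is open, and $z=(x,y)$. We write $s_+:=\max\{s,0\}$. The $j$th column of a matrix $M$ is $m_{(j)}$, and $[W;M]$ denotes $W$ stacked on $M$. The letter $C$ denotes constants that may change between occurrences. Put

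$$e_q(\epsilon):=(1,\epsilon,\dots,\epsilon^{q-1})^T .$$

For row vectors $a,b\in\mathbb R^{1\times q}$, we write $a\preceq b$ for the lexicographic order. This relation holds if and only if $a\,e_q(\epsilon)\le b\,e_q(\epsilon)$ for all small $\epsilon>0$, or equivalently along some sequence $\epsilon\downarrow0$.

### 2.2 Piecewise differentiable functions

A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is a *Dini modulus* if $\int_0^1\omega(r)r^{-1}dr<\infty$.

**Definition 1** (adapted from [19]) A continuous function $u$ is a *continuous selection* of finitely many *pieces* $u_i$ if, at each point, $u$ agrees with some $u_i$. It is $PC^1$ if it is locally a continuous selection of $C^1$ functions. It is $PC^{1,\omega}$ if these can be chosen with $\|\nabla u_i(z)-\nabla u_i(z')\|\le C\omega(\|z-z'\|)$. For $\omega(r)=r$ we write $PC^{1,1}$. A continuous selection of linear functions on $\mathbb R^n$ is *piecewise linear* (PL).

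We use the following standard facts [19, Chaps. 2–4].

- A $PC^1$ function $u$ is locally Lipschitz and directionally differentiable. The function $u'(z;\cdot)$ is PL, and its pieces are among the derivatives at $z$ of those $u_i$ with $u_i(z)=u(z)$.
- If a locally Lipschitz function is directionally differentiable at a point, its difference quotients there converge uniformly on bounded sets of directions.
- A PL function $U$ is Lipschitz and positively homogeneous, and for each $z$,

$$U(z+v)=U(z)+U'(z;v)\quad\text{for all small }v. \tag{2}$$

### 2.3 Lexicographic derivatives

**Definition 2** (from [13, 16]) A function $u$ that is Lipschitz near $z\in\mathbb R^n$ is *lexicographically smooth* (L-smooth) at $z$ if, for all $p$ and all $M\in\mathbb R^{n\times p}$, the following functions exist:

$$u^{(0)}_{z,M}:=u'(z;\cdot),\qquad u^{(j)}_{z,M}:=[u^{(j-1)}_{z,M}]'(m_{(j)};\cdot),\quad j=1,\dots,p.$$

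Its *LD-derivative* is then

$$u'(z;M):=\big[u^{(0)}_{z,M}(m_{(1)})\ \cdots\ u^{(p-1)}_{z,M}(m_{(p)})\big].$$

If $u$ is scalar and $M$ is square and nonsingular, then $u'(z;M)M^{-1}$ belongs to Clarke's generalized gradient of $u$ at $z$ [16, Theorem 11].

## 3 Computing generalized derivatives

### 3.1 Supported functions

A function $u:X\times Y\to\mathbb R$ is *partially convex* if $u(\cdot,y)$ is convex for each $y$. The following property takes the place of continuous differentiability.

**Definition 3** A locally Lipschitz, partially convex function $u$ is *supported at* $\bar z=(\bar x,\bar y)$ if $U:=u'(\bar z;\cdot)$ exists and is PL, and if, for each $d\in\mathbb R^{n_y}$,

$$
\liminf_{x\to\bar x,\ t\downarrow0}\ \frac{u(x,\bar y+td)-u(\bar z)-U(x-\bar x,\,td)}{t}\ \ge\ 0. \tag{3}
$$

Directional differentiability only shows that the numerator is $o(t+\|x-\bar x\|)$. Condition (3) requires a lower bound of order $o(t)$ even when $\|x-\bar x\|$ is much larger than $t$.

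**Lemma 1** *Let $u$ be partially convex, and let $U=u'(\bar z;\cdot)$ be PL with pieces $(w,d)\mapsto s_k^Tw+a_k^Td$. For fixed $d$, let $\mathcal A(d)$ consist of those functions $w\mapsto s_k^Tw+a_k^Td$ that agree with $U(\cdot,d)$ on a nonempty open set. Then $U(\cdot,d)=\max_{\ell\in\mathcal A(d)}\ell$.*

*Proof* The function $U(\cdot,d)$ is a limit of convex difference quotients, so it is convex. The closed sets on which it agrees with the finitely many pieces cover $\mathbb R^{n_x}$, so their interiors have dense union. An affine function that agrees with a convex function on an open set is a global minorant of it. The claim follows by continuity. ∎

Thus (3) holds if and only if, for each $\ell\in\mathcal A(d)$, it holds with $t\,\ell((x-\bar x)/t)$ in place of $U(x-\bar x,td)$.

**Proposition 1** *A partially convex $PC^1$ function $u$ is supported at $\bar z$ if one of the following holds near $\bar z$:*

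(a) *$u$ is $C^1$;*

(b) *$u$ is $PC^{1,1}$;*

(c) *$u$ is the maximum of finitely many $C^1$ functions $u_i$, and for some Dini modulus $\omega$,*

$$\|\nabla_yu_i(z)-\nabla_yu_i(\bar z)\|\le C\omega(\|z-\bar z\|); \tag{4}$$

(d) *$u$ is jointly convex;*

(e) *$u$ is affine in $x$.*

*Proof* In case (a), we have $u(x,\bar y+td)=u(x,\bar y)+t\nabla_yu(\bar z)^Td+o(t)$ as $(x,t)\to(\bar x,0)$. The gradient inequality for $u(\cdot,\bar y)$ then gives (3). In case (d), the numerator in (3) is nonnegative. In case (e), we have $u(x,y)=u(\bar x,y)+\alpha(y)^T(x-\bar x)$ with $\alpha$ locally Lipschitz. Hence $U(w,d)=U(0,d)+\alpha(\bar y)^Tw$, and the numerator is $o(t)+O(t\|x-\bar x\|)$.

For (b) and (c), assume that $\bar z=0$ and $u(0)=0$, and discard the pieces that do not vanish at $0$. Fix $d$ and an element $\ell(w)=s^Tw+a$ of $\mathcal A(d)$. Put

$$\tilde u(x,t):=u(x,td)-s^Tx-at,$$

and define $\tilde u_i$ from $u_i$ in the same way. We must show that $\liminf\tilde u(x,t)/t\ge0$ as $x\to0$ and $t\downarrow0$.

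Call a piece *null* if $\nabla\tilde u_i(0)=0$. The zero set of a nonzero affine function is nowhere dense. Hence there is a closed ball $B$, with center $w^*$ and radius $r>0$, such that for all $w\in B$,

$$\tilde u'(0;(w,1))=0,\qquad \nabla\tilde u_i(0)^T(w,1)\neq0\quad\text{for every non-null piece}.$$

In particular, at least one piece is null.

*Case (b).* The convex functions $\gamma_t(w):=\tilde u(tw,t)/t$ tend to zero uniformly on $B$. The corresponding quotients of the non-null pieces stay away from zero on $B$. So, for small $t$, only null pieces are active at the points $(tw,t)$ with $w\in B$. A null piece is $O(\|(x,t)\|^2)$, and therefore $|\gamma_t|\le Ct$ on $B$. Convexity along rays from $w^*$ extends this to

$$\gamma_t(w)\ge-Ct\,\big(1+2\|w-w^*\|/r\big)\quad\text{whenever }tw\in X.$$

Taking $w=x/t$ gives $\tilde u(x,t)/t\ge-C(t+\|x\|)$, as required.

*Case (c).* Since $\tilde u$ is a maximum, each non-null piece has $\nabla\tilde u_i(0)^T(w^*,1)<0$. Choose $c>0$ and $\beta\in(0,1)$ such that, near the origin,

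$$\nabla\tilde u_i(\cdot)^T(w^*,\sigma)\le-c\quad\text{for all non-null pieces and all }\sigma\in[\beta,1/\beta].$$

Let $L$ be a Lipschitz constant of $\tilde u$ near the origin, and put $K:=(L+1)/c$. Let $\gamma(x)$ be the maximum of $\tilde u_i(x,0)$ over the null pieces. By (4), each null piece satisfies

$$|\tilde u_i(x,t)-\tilde u_i(x,0)|\le Ct\,\omega(\|x\|+t).$$

It suffices to consider small $(x,t)$ with $t>0$ and $\tilde u(x,t)\le0$. Then $\tilde u(x,0)\le Lt$, and convexity gives $\tilde u(\theta x,0)\le\theta Lt$ for $\theta\in[0,1]$. Put $\xi:=x+Ktw^*$ and $\rho:=\|\xi\|+Kt$. For each non-null piece and each $\sigma\in[\beta,1/\beta]$,

$$\tilde u_i(\theta\xi,\sigma\theta Kt)\le\tilde u_i(\theta x,0)-cK\theta t\le-\theta t. \tag{5}$$

Define $\Gamma(\theta):=\max\{\gamma(\theta\xi),-\theta t\}$. For $j\ge1$, the function $\theta\mapsto\max\{\tilde u(\theta\xi,\beta^jKt),-\theta t\}$ is convex. On $[\beta^{j+1},\beta^{j-1}]$ the non-null pieces do not affect it, by (5) with $\sigma=\beta^j/\theta$. On that interval it therefore differs from $\Gamma$ by at most $C\beta^jKt\,\omega(\beta^{j-1}\rho)$.

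Let $\mu_j$ be the slope of the chord of $\Gamma$ over $[\beta^{j+1},\beta^j]$. Chord slopes of a convex function are monotone, so

$$\mu_{j-1}\ge\mu_j-\frac{4CKt}{1-\beta}\,\omega(\beta^{j-1}\rho).$$

For fixed $(x,t)$ we have $\Gamma(\theta)=o(\theta)$ as $\theta\downarrow0$, so $\mu_j\to0$. Summing these inequalities gives

$$\mu_j\ge-tE(\rho)\quad\text{for all }j\ge0,\qquad E(\rho):=\frac{4CK}{1-\beta}\sum_{k\ge0}\omega(\beta^k\rho).$$

Hence $\Gamma(1)\ge-tE(\rho)$. The Dini condition implies that $E(\rho)\to0$ as $\rho\to0$. Once $E(\rho)<1$, we obtain $\gamma(\xi)\ge-tE(\rho)$.

Finally, $(x,t)$ lies within $O(t)$ of $(\xi,0)$, and the gradients of the null pieces tend to zero at the origin. Thus $\tilde u(x,t)\ge\gamma(\xi)-o(t)\ge-o(t)$. ∎

### 3.2 Partial convexity

**Assumption 1** Consider (1) with $f:X\times Y\to\mathbb R$, $g:X\times Y\to\mathbb R^m$ and $h:X\times Y\to\mathbb R^l$. Fix $\bar y\in Y$, and suppose the following.

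- **I.1** The data are locally Lipschitz, $f$ and each $g_i$ are partially convex, and $h(x,y)=A(y)x-b(y)$.
- **I.2** The strong Slater conditions hold at $\bar y$: the matrix $A(\bar y)$ has full row rank, and some $\xi\in X$ satisfies $g(\xi,\bar y)<0$ and $h(\xi,\bar y)=0$.
- **I.3** The set $S$ of optimal solutions at $\bar y$ is nonempty and compact.
- **I.4** At each point of $S\times\{\bar y\}$, the functions $f$, $\pm h_j$ and the active $g_i$ are supported.

By Proposition 1, Condition I.4 follows from Condition I.1 when the data are $PC^{1,1}$. Different functions may also fall under different cases of that proposition.

We first establish Lipschitz continuity of $\phi$, using Robinson's error bound argument [18] and exact penalization [5]. Let $v:=\max\{0,g_1,\dots,g_m,|h_1|,\dots,|h_l|\}$.

**Proposition 2** *Under Conditions I.1–I.3, there are a compact convex neighborhood $K\subset X$ of $S$ and a $\kappa>0$ such that*

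$$\phi(y)=\min_{x\in K}\ \big(f(x,y)+\kappa v(x,y)\big)\quad\text{for all }y\text{ near }\bar y. \tag{6}$$

*In particular, $\phi$ is Lipschitz near $\bar y$. Moreover, (1) has optimal solutions $x(y)\in K$ with $\operatorname{dist}(x(y),S)\to0$ as $y\to\bar y$.*

*Proof* Choose a compact convex $K\subset X$ whose interior contains $S\cup\{\xi\}$. By Condition I.2, there is $\delta>0$ with the following property. For $y$ near $\bar y$ and $\|r\|_\infty\le\delta$, some $\xi'\in K$ satisfies $h(\xi',y)=r$ and $g_i(\xi',y)\le-\delta$ for all $i$.

Given $x\in K$ with $v=v(x,y)>0$, take $r=-\delta h(x,y)/v$. Then $(\delta x+v\xi')/(\delta+v)$ is feasible, belongs to $K$, and lies within $v\operatorname{diam}(K)/\delta$ of $x$. Hence, for large $\kappa$, the right side of (6) equals the minimum $\phi_K(y)$ of $f(\cdot,y)$ over the feasible points of $K$. It follows that $\phi_K$ is Lipschitz near $\bar y$.

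Let $x(y)$ attain $\phi_K(y)$. By continuity, every cluster point of $x(y)$ as $y\to\bar y$ belongs to $S$. So $x(y)$ is interior to $K$ for $y$ near $\bar y$, and by convexity it solves (1). ∎

For $\bar x\in S$, put $\bar z:=(\bar x,\bar y)$ and $\mathcal I:=\{i\ge1:g_i(\bar z)=0\}$. Write $g_0:=f$, $G_i:=g_i'(\bar z;\cdot)$ for $i\in\{0\}\cup\mathcal I$, and $H:=h'(\bar z;\cdot)$. Then $H(w,d)=A(\bar y)w+H(0,d)$. Define

$$
\psi_{\bar x}(d):=\inf_{w,\eta}\ \eta\quad\text{s.t.}\quad G_0(w,d)\le\eta,\quad G_i(w,d)\le0\ \ (i\in\mathcal I),\quad H(w,d)=0. \tag{7}
$$

By Lemma 1, this is an LP for each fixed $d$. Its set of rows may depend on $d$, and $\psi_{\bar x}$ need not be convex.

**Theorem 1** *Suppose that Assumption 1 holds. For each $\bar x\in S$ there is a finite set $\mathcal P$ of matrices such that, for every $d$, problem (7) has an optimal solution $(w,\eta)=Pd$ with $P\in\mathcal P$. Moreover, $\phi$ is directionally differentiable at $\bar y$, and*

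$$\phi'(\bar y;d)=\min_{\bar x\in S}\psi_{\bar x}(d). \tag{8}$$

*Proof* Fix $\bar x\in S$ and $d$, and choose $w_0$ with $H(w_0,d)=0$. For $i\in\mathcal I$, as $R\to\infty$,

$$G_i(w_0+R(\xi-\bar x),d)/R\ \to\ G_i(\xi-\bar x,0)\le g_i(\xi,\bar y)<0.$$

Since $A(\bar y)(\xi-\bar x)=0$, problem (7) is feasible. For any feasible $(w,\eta)$, we have $v(\bar x+tw,\bar y+td)=o(t)$. Thus (6) gives

$$\limsup_{t\downarrow0}\frac{\phi(\bar y+td)-\phi(\bar y)}{t}\le\psi_{\bar x}(d).$$

The left side is finite, so the LP (7) has an optimal solution.

A solvable LP attains its optimum on a minimal face $\{\zeta:B\zeta=\beta\}$ defined by linearly independent rows. This face contains $B^T(BB^T)^{-1}\beta$. Here the rows come from finitely many pieces, and for each choice of pieces $\beta$ is linear in $d$. This yields $\mathcal P$.

For the lower bound, choose $t_k\downarrow0$ such that $\eta_k:=(\phi(\bar y+t_kd)-\phi(\bar y))/t_k$ tends to the lower limit of the difference quotients. Passing to a subsequence, assume that $x_k:=x(\bar y+t_kd)$ tends to some $\bar x\in S$. Put $w_k:=(x_k-\bar x)/t_k$, which may be unbounded. Condition I.4 at this $\bar x$ gives

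$$G_0(w_k,d)\le\eta_k+o(1),\qquad G_i(w_k,d)\le o(1)\ \ (i\in\mathcal I),\qquad H(w_k,d)=o(1). \tag{9}$$

So $(w_k,\eta_k)$ satisfies every row of the LP (7) up to $o(1)$. Combining the rows with a fixed optimal dual solution gives $\eta_k\ge\psi_{\bar x}(d)-o(1)$. This proves (8), including attainment of the minimum. ∎

We now turn to LD-derivatives. The next three lemmas use the lexicographic perturbation device of linear programming [4, 6]. Related descriptions of LD-derivatives of $PC^1$ functions appear in [13].

**Lemma 2** *Let $u$ be Lipschitz near $\bar z$, and let $U=u'(\bar z;\cdot)$ be PL. Then $u$ is L-smooth at $\bar z$. For each matrix $Z$ with $q$ columns and all small $\epsilon>0$,*

$$U(Ze_q(\epsilon))=u'(\bar z;Z)\,e_q(\epsilon),\qquad U'(Ze_q(\epsilon);\cdot)=u^{(q)}_{\bar z,Z}.$$

*Proof* Directional derivatives of PL functions are PL, so all the functions $U_j:=u^{(j)}_{\bar z,Z}$ exist. Put $\zeta_{q+1}:=0$ and $\zeta_j:=z_{(j)}+\epsilon\zeta_{j+1}$. By (2) and positive homogeneity, for small $\epsilon$,

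$$U_{j-1}(\zeta_j)=U_{j-1}(z_{(j)})+\epsilon U_j(\zeta_{j+1}),\qquad U_{j-1}'(\zeta_j;\cdot)=U_j'(\zeta_{j+1};\cdot).$$

Apply these identities for $j=1,\dots,q$, and note that $\zeta_1=Ze_q(\epsilon)$ and $U_q'(0;\cdot)=U_q$. ∎

Let $u$ be partially convex and as in Lemma 2. For $W\in\mathbb R^{n_x\times q}$ and $N\in\mathbb R^{n_y\times q}$, define $r\in\mathbb R^{1\times q}$, $s\in\mathbb R^{n_x}$ and $c\in\mathbb R^{1\times q}$ by

$$Z:=\begin{bmatrix}W&I\\N&0\end{bmatrix},\qquad [\,r\ \ s^T]:=u'(\bar z;Z),\qquad c:=r-s^TW.$$

We call $(s,c)$ the *cut of $u$ at $(W,N)$*. It costs one LD-derivative evaluation, and by Definition 2 it satisfies $s^TW+c=u'(\bar z;[W;N])$.

**Lemma 3** *The cut equals $(s_k,a_k^TN)$ for some piece $(w,d)\mapsto s_k^Tw+a_k^Td$ of $U$. For all small $\epsilon>0$,*

$$U(w,Ne_q(\epsilon))\ge s^Tw+c\,e_q(\epsilon)\quad\text{for all }w\in\mathbb R^{n_x}. \tag{10}$$

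*Proof* Some piece $k$ is active at $Ze_{q+n_x}(\epsilon)$ along a sequence $\epsilon\downarrow0$. Lemma 2 then gives $u'(\bar z;Z)=[s_k^T\ \ a_k^T]Z$, which proves the first claim.

Put $V_j:=u^{(q+j)}_{\bar z,Z}(\cdot,0)$. By Lemma 2, for small $\epsilon$, the function $V_0$ is the directional derivative of the convex function $U(\cdot,Ne_q(\epsilon))$ at $We_q(\epsilon)$. It is therefore sublinear. Let $\iota_j$ be the $j$th unit vector, so that $V_j=V_{j-1}'(\iota_j;\cdot)$. By induction, $V_j$ is sublinear, $V_j\le V_{j-1}$, and

$$V_j(\pm\iota_j)=\pm V_{j-1}(\iota_j)=\pm s^T\iota_j.$$

Sublinearity then gives $V_{n_x}(w)\le s^Tw$ for all $w$. Hence

$$V_0(w)\ge V_{n_x}(w)\ge-V_{n_x}(-w)\ge s^Tw.$$

So $s$ is a subgradient of $U(\cdot,Ne_q(\epsilon))$ at $We_q(\epsilon)$, where this function has the value $r\,e_q(\epsilon)$. This is (10). ∎

**Lemma 4** *Let $R$ be a finite set, let $a,b_r\in\mathbb R^n$, and let $\beta_r\in\mathbb R^{1\times q}$ for $r\in R$. Suppose that, for all small $\epsilon>0$, the LP*

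$$\min_\zeta\ a^T\zeta\quad\text{s.t.}\quad b_r^T\zeta\le\beta_r\,e_q(\epsilon)\ \ (r\in R) \tag{11}$$

*has an optimal solution. Put $R_1:=R$. For $j=1,\dots,q$, let $\zeta_j$ be any optimal solution of*

$$\min_\zeta\ a^T\zeta\quad\text{s.t.}\quad b_r^T\zeta\le\beta_{r,j}\ \ (r\in R_j), \tag{12}$$

*and let $R_{j+1}\subset R_j$ index the constraints active at $\zeta_j$. Then each LP (12) has an optimal solution, and $[\zeta_1\ \cdots\ \zeta_q]\,e_q(\epsilon)$ solves (11) for all small $\epsilon>0$.*

*Proof* Suppose that the first $j-1$ LPs have been solved, and that some $\lambda\ge0$, vanishing outside $R_j$, satisfies $a+\sum\lambda_rb_r=0$. For $j=1$, such a $\lambda$ exists by duality for (11).

Suppose that the $j$th LP is infeasible. Farkas' lemma gives $\mu\ge0$, vanishing outside $R_j$, with $\sum\mu_rb_r=0$ and $\sum\mu_r\beta_{r,j}<0$. For $i<j$, we have $\sum\mu_r\beta_{r,i}=\sum\mu_rb_r^T\zeta_i=0$. Thus $\sum\mu_r\beta_re_q(\epsilon)<0$ for small $\epsilon$, which contradicts the feasibility of (11).

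The $j$th LP is therefore primal and dual feasible, and so it is solvable. By complementary slackness, an optimal dual solution vanishes outside $R_{j+1}$. This continues the induction.

By construction, $b_r^T[\zeta_1\ \cdots\ \zeta_q]\preceq\beta_r$ for all $r$, with equality for $r\in R_{q+1}$. So the stated point is feasible for (11) when $\epsilon$ is small, and the last dual solution certifies its optimality. ∎

Combining these lemmas with Kelley's cutting-plane idea [12] gives the following algorithm. The quantity $\epsilon$ is symbolic and is never assigned a numerical value.

---

**Algorithm 1** Computes $\phi'(\bar y;M)$

**Require:** an optimal solution $\bar x$ at $\bar y$, and $M\in\mathbb R^{n_y\times p}$.

1. Set $q\leftarrow p+1$, $N\leftarrow[\,0\ \ M\,]\in\mathbb R^{n_y\times q}$ and $B\leftarrow h'(\bar z;[0;N])$. For each $i\in\{0\}\cup\mathcal I$, let $\mathcal C_i$ consist of the cut of $g_i$ at $(0,N)$.

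2. Apply Lemma 4, with each equality written as two inequalities, to

$$
\begin{aligned}
\min_{w,\eta}\ \eta\quad\text{s.t.}\quad & s^Tw+c\,e_q(\epsilon)\le\eta &&\forall (s,c)\in\mathcal C_0,\\
& s^Tw+c\,e_q(\epsilon)\le0 &&\forall (s,c)\in\mathcal C_i,\ i\in\mathcal I,\\
& A(\bar y)w+Be_q(\epsilon)=0, &&-1\le w_j\le1\quad\forall j.
\end{aligned} \tag{13}
$$

   Write the resulting solution as $(w,\eta)=(We_q(\epsilon),\,\vartheta\,e_q(\epsilon))$.

3. For each $i\in\{0\}\cup\mathcal I$, compute the cut $(s^i,c^i)$ of $g_i$ at $(W,N)$.

4. If $(s^0)^TW+c^0\preceq\vartheta$ and $(s^i)^TW+c^i\preceq0$ for all $i\in\mathcal I$, **return** the last $p$ entries of $\vartheta$. Otherwise, add each $(s^i,c^i)$ to $\mathcal C_i$ and go to Step 2.

---

The following is the main result.

**Theorem 2** *Suppose that Assumption 1 holds with $S=\{\bar x\}$. Then $\phi$ is L-smooth at $\bar y$ and $\phi'(\bar y;\cdot)$ is PL. For every $M\in\mathbb R^{n_y\times p}$, the following hold.*

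**II.1** *With the minimum taken in the lexicographic order, and attained,*

$$
\begin{aligned}
\phi'(\bar y;M)=\operatorname*{lexmin}_{W\in\mathbb R^{n_x\times p}}\ & f'(\bar z;[W;M])\\
\text{s.t.}\quad & g_i'(\bar z;[W;M])\preceq0\quad(i\in\mathcal I),\\
& h'(\bar z;[W;M])=0.
\end{aligned} \tag{14}
$$

**II.2** *If $G_i$ has $\nu_i$ pieces, then Algorithm 1 returns $\phi'(\bar y;M)$ after at most $1+\sum_{i\in\{0\}\cup\mathcal I}(\nu_i-1)$ passes. Each pass solves $p+1$ LPs.*

*Proof* By Proposition 2 and Theorem 1, the function $\psi:=\psi_{\bar x}=\phi'(\bar y;\cdot)$ is continuous. It is a selection of the linear functions given by the last rows of the matrices in $\mathcal P$, so it is PL. Lemma 2 shows that $\phi$ is L-smooth at $\bar y$ and that

$$\psi(Me_p(\epsilon))=\phi'(\bar y;M)\,e_p(\epsilon)\quad\text{for all small }\epsilon>0. \tag{15}$$

*Statement II.1.* Let $W$ be feasible in (14). By Lemma 2, for small $\epsilon$, the pair $w=We_p(\epsilon)$, $\eta=f'(\bar z;[W;M])e_p(\epsilon)$ is feasible in (7) with $d=Me_p(\epsilon)$. By (15), $\phi'(\bar y;M)\preceq f'(\bar z;[W;M])$.

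Conversely, $\mathcal P$ is finite, so a single $P\in\mathcal P$ gives an optimal solution $PMe_p(\epsilon)$ of (7) along a sequence $\epsilon\downarrow0$. Let $W$ consist of the first $n_x$ rows of $PM$. By Lemma 2 and (15), this $W$ is feasible in (14) and has objective value $\phi'(\bar y;M)$.

*Statement II.2.* Put $d_\epsilon:=Ne_q(\epsilon)=\epsilon Me_p(\epsilon)$. Since $\mathcal P$ is finite, problem (7) at $d_\epsilon$ has an optimal solution of size $O(\epsilon)$. For small $\epsilon$, this solution satisfies the bounds in (13). By Lemmas 2 and 3 it also satisfies the other constraints. So, in every pass, (13) is feasible with value at most $\psi(d_\epsilon)$. It is bounded below because $w$ is bounded and $\mathcal C_0$ is nonempty. Hence Lemma 4 applies, and

$$\vartheta\,e_q(\epsilon)\le\psi(d_\epsilon)\quad\text{for all small }\epsilon>0.$$

Suppose that the test in Step 4 succeeds. By Lemma 2, the pair $(We_q(\epsilon),\vartheta e_q(\epsilon))$ is then feasible in (7) at $d_\epsilon$ for small $\epsilon$. This gives the reverse inequality. By (15) and positive homogeneity, $\vartheta=[\,0\ \ \phi'(\bar y;M)]$.

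Suppose that the test fails for some $i$. Every cut already in $\mathcal C_i$ satisfies the tested inequality, because it is a constraint of (13). So $(s^i,c^i)$ is new. By Lemma 3, $\mathcal C_i$ never has more than $\nu_i$ elements, and it starts with one. The bound on the number of passes follows. ∎

**Remark 1** By Proposition 1(a), Theorem 2 applies to every program covered by [20, Theorem 2]. In that case each $\nu_i$ equals one, and Algorithm 1 stops after one pass. In general the algorithm needs no list of pieces. It accesses the data only through LD-derivatives at the single point $\bar z$, such as those provided by the vector forward mode of AD [13].

The numbers $\nu_i$ can be exponential in the length of the formulas for the data, so Statement II.2 does not give a polynomial bound. The ellipsoid method removes the dependence on $\nu_i$.

**Corollary 1** *In the setting of Theorem 2, suppose that the entries of $M$ and the coefficients of all pieces of $G_i$ and $H$ are rational, with encoding length at most a given number $\tau$. Given $\mathcal I$ and an oracle for LD-derivatives of the data at $\bar z$, the value $\phi'(\bar y;M)$ can be computed exactly in time polynomial in $n_x,n_y,m,l,p$ and $\tau$.*

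*Proof* By Cramer's rule, the matrices in $\mathcal P$ have polynomial encoding length, and so do the pieces of $\psi$. Cauchy's root bound then gives an explicit rational $\epsilon_0>0$ of polynomial length with the following property. For any two pieces $\ell,\ell'$ of $\psi$, the polynomial $(\ell-\ell')(Me_p(\epsilon))$ either is zero or has no root in $(0,\epsilon_0]$. By continuity, (15) holds on all of $(0,\epsilon_0]$. It therefore suffices to evaluate $\psi(Me_p(\epsilon_0/k))$ for $k=1,\dots,p$ and interpolate.

Each evaluation is an LP (7) whose rows have polynomial encoding length. Lemma 3 with $q=1$, $W=w$ and $N=d$ gives the value $G_i(w,d)$ and a subgradient in $w$. This is an exact separation oracle. Linear optimization over a rational polyhedron with such an oracle, and with a known bound on the encoding length of its rows, takes oracle-polynomial time [9, Theorem 6.4.9]. ∎

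### 3.3 Joint convexity

Under joint convexity, any optimal solution may be used, as in [20, Theorem 3]. The directional derivative formula in this case is classical in form; see [11, 15, 21].

**Theorem 3** *Suppose that Conditions I.1–I.3 hold and that the data are $PC^1$. Suppose also that $Y$ is convex, that $f$ and $g$ are jointly convex, and that $A(y)$ is constant. Then the conclusions of Theorem 2 hold for every $\bar x\in S$.*

*Proof* Condition I.4 follows from Proposition 1(d) and (e). Fix any $\bar x\in S$. The two inequalities in (9) now follow from joint convexity, whether or not $x_k$ tends to $\bar x$. The relation $H(w_k,d)=o(1)$ holds because $A$ is constant and $b$ is directionally differentiable. Hence $\phi'(\bar y;\cdot)=\psi_{\bar x}$. This identity was the only use of uniqueness in the proof of Theorem 2. ∎

### 3.4 Sharpness of the assumptions

We first show that, for an objective with a PL directional derivative, (3) is exactly the condition under which (8) survives smooth convex perturbations. Adding a convex $C^1$ function of $x$ preserves (3), so sufficiency follows from Theorem 1. The next result gives necessity.

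**Proposition 3** *Let $u$ be locally Lipschitz and partially convex, with $u'(\bar z;\cdot)$ PL, and suppose that (3) fails. Then there is a convex $C^2$ function $b$ of $x$ such that the unconstrained program with objective $f=u+b$ has $S=\{\bar x\}$, while (8) fails for some $d$.*

*Proof* Assume that $\bar z=0$ and $u(0)=0$. By Lemma 1, there are $d$, an element $\ell(w)=s^Tw+a$ of $\mathcal A(d)$, a constant $c>0$, and sequences $x_k\to0$ and $t_k\downarrow0$ with

$$u(x_k,t_kd)\le s^Tx_k+(a-2c)t_k.$$

Since $U(0,d)\ge a$, we have $x_k\ne0$ for large $k$. So we may assume that $t_k$ and $\|x_k\|\le1$ are strictly decreasing. Convexity gives

$$u(x,0)\ge U(x,0)=\lim_{t\downarrow0}tU(x/t,d)\ge s^Tx.$$

Define the convex $C^2$ function

$$b(x):=-s^Tx+c\sum_{j\ge1}2^{-j}t_j\big(\|x\|^2-\|x_{j+1}\|^2\big)_+^3 .$$

Then $f(x,0)>0=f(0,0)$ for $x\neq0$. Since $\nabla b(0)=-s$, we have $\psi_0(d)\ge a$. At $x_k$ only the terms with $j\ge k$ contribute, so $\phi(t_kd)\le f(x_k,t_kd)\le(a-c)t_k$. ∎

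Oyama and Takenawa [17] showed, in a different setting, that a unique optimal solution does not by itself make an optimal value differentiable. The next theorem locates the exact thresholds for the classes of Proposition 1. It also shows that uniqueness is needed in Theorem 2.

**Theorem 4** *Let $\omega$ be a modulus.*

**III.1** *If $\omega(r)/r$ is unbounded, there is a partially convex $PC^{1,\omega}$ function $f$ on $(-1,1)^2$ such that $0$ is the unique minimizer of $f(\cdot,0)$, but $\phi(y)=\inf_xf(x,y)$ is not directionally differentiable at $0$.*

**III.2** *If $\omega$ is not a Dini modulus, the same conclusion holds with a partially convex $f$ that is the maximum of three $C^1$ functions, each satisfying (4) at $\bar z=0$.*

**III.3** *There is a program with $n_x=1$, $n_y=2$ and $PC^{1,1}$ data that satisfies Assumption 1, but for which $\phi$ is not L-smooth at $\bar y$.*

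*Proof of Statement III.1.* By concavity, $\omega(r)/r\to\infty$ as $r\downarrow0$. Starting from $\rho_1:=1/8$, we can therefore choose $r_k>0$ and $\rho_{k+1}$ inductively with

$$r_k/\rho_k\le2^{-k}\min\{1/16,\ \omega(r_k)\},\qquad\rho_{k+1}:=r_k/16 .$$

The intervals $J_k:=[r_k/2,4\rho_k]$ are disjoint. Choose $t_k\in(0,r_k]$ with $\sum_{j>k}t_j/\rho_j\le t_k/4$. One further upper bound on each $t_k$, independent of the other $t_j$, is imposed below. For $x,t\ge0$, put

$$
\begin{aligned}
s_k(x)&:=(x-r_k)_+/\rho_k,\qquad T_k(t):=(t_k-|t-2t_k|)_+,\\
E_k(x,t)&:=(2r_k/\rho_k)\tanh(t/r_k)\,(r_k-x)_+,\\
D_k(x,t)&:=\max\big\{-T_k(t),\ t_k(|s_k(x)-1|-1)\big\}.
\end{aligned}
$$

Define $f$ by the uniformly convergent series

$$f(x,y):=(-x)_++\sum_{k\ge1}(E_k+D_k)(x_+,y_+).$$

*Convexity.* On $[0,r_k]$, the function $(E_k+D_k)(\cdot,t)$ is affine with slope $-(2r_k/\rho_k)\tanh(t/r_k)\le0$. On $[r_k,\infty)$ it is convex. Its right slope at $r_k$ is $0$ if $T_k(t)=0$, and $-t_k/\rho_k$ otherwise. In the second case $t\ge t_k$, so the left slope is at most $-t_k/\rho_k$, because $\tanh s\ge s/2$ on $[0,1]$. Thus $(E_k+D_k)(x_+,t)+(2r_k/\rho_k)(-x)_+$ is convex in $x$. Since $\sum2r_k/\rho_k<1$, the function $f$ is partially convex.

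*Regularity.* Choose $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$ that agree with $(1-s)_+$ on $[0,1]\cup[2,\infty)$ and on $[0,\frac12]\cup[1,\infty)$, respectively. For each $x$, at most one $k$ has $x/r_k\in(\frac12,2)$. Hence, for $x,t\ge0$, the sum $\sum E_k$ is a selection of the two functions

$$\sum_k(2r_k^2/\rho_k)\tanh(t/r_k)\,\chi_i(x/r_k),\qquad i=1,2.$$

Between points at distance $\delta$, the gradient of the $k$th term changes by at most

$$C(r_k/\rho_k)\min\{1,\delta/r_k\}\le C2^{-k}\omega(r_k)\min\{1,\delta/r_k\}\le C2^{-k}\omega(\delta).$$

Both functions are therefore $C^1$, with gradients of modulus $C\omega$.

Outside $Q_k:=[r_k,r_k+2\rho_k]\subset\operatorname{int}J_k$, we have $D_k=t_k(s_k-2)_+$. On $Q_k$, the function $D_k$ equals one of

$$0,\qquad t_k-t,\qquad t-3t_k,\qquad-t_ks_k(x),\qquad t_k(s_k(x)-2).$$

Write these as $a_it+t_kb_{k,i}(x)$ for $i=1,\dots,5$, where $a_i\in\{0,\pm1\}$ does not depend on $k$. Extend each $b_{k,i}$ from $Q_k$ to a $C^\infty$ function that equals $(s_k-2)_+$ outside $J_k$. Let $a_0:=0$, and let $b_{k,0}$ be a $C^\infty$ function that equals $(s_k-2)_+$ outside $Q_k$. Since the $J_k$ are disjoint, $\sum D_k$ is a selection of the six functions $a_it+\sum_kt_kb_{k,i}(x)$.

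The $b_{k,i}$ do not depend on the sequence $(t_j)$. We may thus require $t_k\|b_{k,i}\|_{C^2[-1,1]}\le2^{-k}$ for all $i$, which makes these six functions $C^2$. Taking sums and substituting $(x_+,y_+)$ shows that $f$ is $PC^{1,\omega}$.

*The optimal value.* The function $f(x,0)=(-x)_++\sum t_k(s_k(x)-2)_+$ vanishes only at $x=0$. All $T_j(t_k)$ are zero, so $\phi(t_k)\ge0$. At the point $(r_k+\rho_k,\,2t_k)$, the terms of the series are bounded as follows:

- the $k$th term equals $-t_k$;
- a term with $j<k$ is at most $4t_kr_j/\rho_j$;
- a term with $j>k$ is at most $t_j/\rho_j$.

Hence $\phi(2t_k)\le-t_k+t_k/4+t_k/4=-t_k/2$. So $\phi(t)/t$ has no limit as $t\downarrow0$.

*Proof of Statement III.2.* Let $\lambda_k:=2^{-k}$ and $\beta_1:=1/2$. Given $\beta_k$, choose $\alpha_k\in(0,\beta_k)$ so that the integral of $\omega(r)/r$ over $I_k:=(\lambda_k\alpha_k,\lambda_k\beta_k)$ exceeds $2$, and put $\beta_{k+1}:=\alpha_k/4$. The intervals $I_k$ are disjoint. By the choice of $\alpha_k$, there is a $C^1$ function $\sigma_k:\mathbb R\to[0,1]$ with compact support in $I_k$ such that $r|\sigma_k'(r)|\le\omega(r)$ on $I_k$ and $\sigma_k(t_k)=1$ for some $t_k$. Put $\sigma:=\sum\lambda_k\sigma_k$.

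Let $\pi$ be an even convex $C^1$ function with $\pi(0)=0$, $|\pi'|\le1$, and $\pi'=\lambda_k$ on $[\alpha_k/2,\beta_k]$. Then $\pi(x)\ge\lambda_k|x|/2$ for $|x|\ge\alpha_k$, and $\pi(x)\le\lambda_kx$ on $[0,\beta_k]$. Define

$$\nu(x,y):=\big(y^2+(\pi(x)-y)_+^2\big)^{1/2},\qquad f(x,y):=\max\big\{-x,\ \pi(x)-y,\ -x\,\sigma(\nu(x,y))\big\}.$$

The first two pieces are $C^1$ with constant $y$-derivatives. Away from the origin, $\nu$ is positive and $C^1$ with bounded gradient, and $\pi(x)/2\le\nu\le3\|z\|$. If $\nu\in I_k$, then $\lambda_k|x|\le4\nu$, as is seen by treating $|x|\le\alpha_k$ and $|x|\ge\alpha_k$ separately. Hence

$$|x\,\sigma'(\nu)|\le4\omega(\nu)\le12\,\omega(\|z\|).$$

Also, $\sigma(\nu)\to0$ as $z\to0$. So the third piece is $C^1$, has zero gradient at the origin, and satisfies (4).

If $\pi(x)\le y$, then $\nu=y$. Otherwise, $-x\sigma(\nu)$ and $-x\sigma(y)$ are both at most $(-x)_+\le\max\{-x,\pi(x)-y\}$. In either case,

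$$f(x,y)=\max\{-x,\ \pi(x)-y,\ -x\,\sigma(y)\}.$$

Thus $f$ is partially convex, and $f(\cdot,0)$ is nonnegative and vanishes only at $0$. At $y=\lambda_k\beta_k$ we have $\sigma(y)=0$, so $\phi(y)\ge0$. On the other hand, $\phi(t_k)\le f(t_k/(2\lambda_k),t_k)\le-t_k/2$. Again $\phi(t)/t$ has no limit.

*Proof of Statement III.3.* Let $t_k:=8^{-k}$, and define

$$\Phi(y):=\sup_{k\ge1}\big(t_ky_1-|y_2-2t_ky_1|\big),\qquad f(x,y):=\max\big\{|y_2-xy_1|,\ \Phi(y)-y_1^2\big\}.$$

Take $X=\mathbb R$, the constraints $-1\le x\le1$, and $\bar y=0$. Then Conditions I.1–I.3 hold, with $S=[-1,1]$.

Choose $V\in C_c^\infty((\frac12,4)\times\mathbb R)$ with $V(s,r)=r$ on $[1,3]\times[0,1]$, and put

$$u(x,y_1):=\sum_kt_k^2\,V(x/t_k,\,y_1/t_k).$$

The terms have disjoint supports and uniformly bounded Hessians, and the series converges in $C^1$. So $u$ has a Lipschitz gradient.

Suppose that $f(x,y)>|y_2-xy_1|$. Then $\Phi(y)>0$, so the supremum is attained at some $k$, and

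$$t_ky_1>y_1^2+|y_2-2t_ky_1|+|y_2-xy_1|\ge y_1^2+|y_1|\,|x-2t_k|.$$

It follows that $0<y_1<t_k$ and $|x-2t_k|<t_k$, so $t_ky_1=u(x,y_1)$. Therefore $f$ is a continuous selection of

$$\pm(y_2-xy_1)\qquad\text{and}\qquad u\pm(y_2-2u)-y_1^2 .$$

So $f$ is $PC^{1,1}$, and Condition I.4 holds by Proposition 1.

For $|y_2|\le y_1$, we have $\phi(y)=(\Phi(y)-y_1^2)_+$. Hence $\phi'(0;(1,s))=\Phi(1,s)_+$ for $|s|\le1$. This is zero at $s=0$ and at each $s=t_k$, and it is at least $t_k$ at $s=2t_k$. So $\phi'(0;\cdot)$ is not directionally differentiable at $(1,0)$. ∎

## 4 Conclusions and future work

Under the strong Slater conditions and uniqueness of the optimal solution, LD-derivatives of the optimal value of a partially convex program can be computed from finitely many LPs whenever the data are supported. This extends the theorem of [20] to piecewise $C^{1,1}$ data, and to finite maxima satisfying a Dini condition. Among the classes $PC^{1,\omega}$, the extension holds exactly when $\omega(r)=O(r)$. Among finite maxima satisfying (4), it holds exactly when $\omega$ is a Dini modulus.

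Several questions remain open. The example for Statement III.3 uses a piece that is not $C^2$, and we do not know whether smoother pieces restore L-smoothness when optimal solutions are nonunique. We also do not know whether the cuts in Algorithm 1 can be chosen so that polynomially many passes suffice. Abs-normal representations [8] may be useful for this. Finally, it would be of interest to extend formula (14) to hierarchies of objectives, as has been done for linear programs in [7].

## References

1. Bai, K., Ye, J.J.: Directional derivative of the value function for parametric set-constrained optimization problems. arXiv:2311.03604 (2023)
2. Bolte, J., Pauwels, E., Traoré, C.: The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503 (2026)
3. Bonnans, J.F., Shapiro, A.: *Perturbation Analysis of Optimization Problems*. Springer, New York (2000)
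4. Charnes, A.: Optimality and degeneracy in linear programming. *Econometrica* **20**, 160–170 (1952)
5. Clarke, F.H.: *Optimization and Nonsmooth Analysis*. SIAM, Philadelphia (1990)
6. Dantzig, G.B., Orden, A., Wolfe, P.: The generalized simplex method for minimizing a linear form under linear inequality restraints. *Pac. J. Math.* **5**, 183–195 (1955)
7. Gomez, J.A., Höffner, K., Khan, K.A., Barton, P.I.: Generalized derivatives of lexicographic linear programs. *J. Optim. Theory Appl.* **178**, 477–501 (2018)
8. Griewank, A.: On stable piecewise linearization and generalized algorithmic differentiation. *Optim. Methods Softw.* **28**, 1139–1178 (2013)
9. Grötschel, M., Lovász, L., Schrijver, A.: *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin (1988)
10. Höffner, K., Khan, K.A., Barton, P.I.: Generalized derivatives of dynamic systems with a linear program embedded. *Automatica* **63**, 198–208 (2016)
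11. Hogan, W.W.: Directional derivatives for extremal-value functions with applications to the completely convex case. *Oper. Res.* **21**, 188–209 (1973)
12. Kelley, J.E.: The cutting-plane method for solving convex programs. *J. Soc. Ind. Appl. Math.* **8**, 703–712 (1960)
13. Khan, K.A., Barton, P.I.: A vector forward mode of automatic differentiation for generalized derivative evaluation. *Optim. Methods Softw.* **30**, 1185–1212 (2015)
14. Mao, W., Ye, J.J.: Directional subdifferentials of the value function in Asplund spaces. arXiv:2608.20241 (2026)
15. Mohr, R., Stein, O.: On the directional derivative of optimal value functions of nonsmooth convex problems. Abstract, EUROPT Workshop, Edinburgh (2015)
16. Nesterov, Y.: Lexicographic differentiation of nonsmooth functions. *Math. Program.* **104**, 669–700 (2005)
17. Oyama, D., Takenawa, T.: On the (non-)differentiability of the optimal value function when the optimal solution is unique. *J. Math. Econ.* **76**, 21–32 (2018)
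18. Robinson, S.M.: An application of error bounds for convex programming in a linear space. *SIAM J. Control* **13**, 271–273 (1975)
19. Scholtes, S.: *Introduction to Piecewise Differentiable Equations*. Springer, New York (2012)
20. Song, Y., Barton, P.I.: Generalized derivatives of optimal-value functions with parameterized convex programs embedded. *J. Glob. Optim.* (2024)
21. Song, Y., Khan, K.A.: Computing AD-compatible subgradients of convex relaxations of implicit functions. arXiv:2501.18471 (2025)
22. Stechlinski, P., Jäschke, J., Barton, P.I.: Generalized sensitivity analysis of nonlinear programs using a sequence of quadratic programs. *Optimization* **68**, 485–508 (2019)
23. Stechlinski, P., Khan, K.A., Barton, P.I.: Generalized sensitivity analysis of nonlinear programs. *SIAM J. Optim.* **28**, 272–301 (2018)
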